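# The price of dimension reduction in sparse additive function decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function of many variables may become a sum of a few low-dimensional terms after an orthogonal change of basis. To find such a basis, Ba, Melnyk, Wald and Steidl remove the redundant variables, jointly block diagonalize the Hessians, and then minimize the number of edges of the function graph in each block. We ask how much sparsity the first two steps can destroy if the last one is solved exactly. Nothing is lost if an optimal graph has components with at most five vertices, and this fails for six. In dimension $d$, the worst factor by which splitting off a single direction increases the minimal number of edges is $(\frac14+o(1))\log_2^2d$. For $k\le d^{1/3}$ directions it is of order $k^2\log^2d$, up to a factor $\log^2(k\log d)$, so that the loss can be of order $d^{2/3}$. Finally, a sum of functions of four variables can have an ANOVA term in a constant times $d^{1/5}$ variables in every orthonormal basis that minimizes the number of active variables.

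## 1 Introduction

Integration and approximation in high dimensions become feasible when a function can be written as
$$f(x)=\sum_{\mathbf u\in\mathcal S}f_{\mathbf u}(x_{\mathbf u})$$
with few and small sets $\mathbf u\subseteq[d]:=\{1,\dots,d\}$. The ANOVA and anchored decompositions are the standard ways to produce such sums [8]. Their sparsity depends on the coordinates, which has motivated the search for good rotations, see [3, 5].

Ba, Melnyk, Wald and Steidl [2] formulate this search in terms of the graph $\mathcal G(f)$. Its vertices are the $i$ with $\partial_if\ne0$, and its edges are the pairs $\{i,j\}$, $i\neq j$, with $\partial_{i,j}f\ne0$. They look for $U\in O(d)$ such that $f_U:=f(U\cdot)$ has a graph with few vertices and edges, in three steps:

- **Step 1.** Minimize the number of vertices by restricting $f$ to the span of its gradients.
- **Step 2.** Compute a finest joint block diagonalization of the Hessians [9, 11].
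- **Step 3.** Minimize the number of edges in each block.

The first two steps need only linear algebra, and it is proved in [2] that their outcome is essentially unique. They make the nonconvex third step affordable. Whether they are compatible with edge minimization is not discussed there. This is the question of the present paper: *does a sparsest basis always respect the blocks, and if not, how far from optimal is the best basis that does?*

We show that the reduction is exact for components with at most five vertices. This covers the test functions of [2], whose components have at most four. It fails for
$$\exp(x_1+y)+\dots+\exp(x_5+y).$$
Our main result, Theorem 2.3, determines the worst loss caused by one direction, including the leading constant, and gives nearly matching bounds for $k$ directions. Either of the first two steps alone can cause these losses. The number of cliques, which is the objective named in the introduction of [2], can even grow from polynomial in $d$ to exponential in a power of $d$.

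We are not aware of earlier bounds for this loss. The closest results count nonzero matrix entries. Cheon and Shader [4] proved that an $n\times n$ orthogonal matrix with a column free of zeros has at least about $n\log_2n$ nonzero entries, as the Haar matrix does. Kumar and Volk [7] constructed positive semidefinite matrices all of whose symmetric factors are dense. Such counts do not settle our question. A dense basis can have a sparse graph, and the matrix $\mathrm{Id}+\mathbf 1\mathbf 1^{\mathrm T}$ behind our first lower bound has a square factor with fewer than $3n$ nonzero entries. What matters is how the entries are distributed over rows and columns.

Several of our tools are borrowed. The upper bounds start from the wavelet-like bases of [1, 14]. The lower bounds use Hansel's sign argument [6], parameter counting as in matrix rigidity [12, 15], and a separation of scales familiar from superconcentrators [13].

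**Outline of the paper.** Section 2 defines the loss, states the main theorem, introduces our examples and treats small components. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 concerns the order of the ANOVA decomposition. A probabilistic lemma is proved in the appendix.

## 2 Function graphs and block decompositions

Logarithms are to base 2. For a matrix $X$, we write $\|X\|_0$ for the number of nonzero entries, $X_I$ for the submatrix with rows in $I$, and $X_{IC}$ for the one with rows in $I$ and columns in $C$. The standard unit vectors are $e_i$, and $\mathbf 1$ is the vector of ones.

### 2.1 The loss of the reduction

Let $f\in C^2(\mathbb B)$, where $\mathbb B\subset\mathbb R^d$ is a ball centered at the origin, and let
$$V:=\operatorname{span}\{\nabla^2f(x):x\in\mathbb B\}.$$
For $U=(u_1,\dots,u_d)\in O(d)$, two indices $a\ne b$ are adjacent in $\mathcal G(f_U)$ if and only if
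$$u_a^{\mathrm T}Hu_b\ne0\quad\text{for some }H\in V.\tag{1}$$
We use (1) to define the graph of any finite family of vectors. Adding multiples of the identity to the Hessians does not change the graph of an orthonormal family.

A subspace $W$ is *invariant* if $HW\subseteq W$ for all $H\in V$. A *block* is a minimal nonzero invariant subspace. Steps 1 and 2 produce an orthogonal decomposition $\mathbb R^d=\bigoplus_jW_j$ into blocks, where the directions discarded in Step 1 count as blocks of dimension one. By [2, Theorem 3.11], the resulting block diagonal form of the Hessians is unique up to permuting the blocks and conjugating each by an orthogonal matrix. Hence the following numbers do not depend on the decomposition.

**Definition 2.1.** Let $E(W)$ be the least number of edges of an orthonormal basis of $W$. Put
$$E(f):=E(\mathbb R^d),\qquad E^*(f):=\sum_jE(W_j),\qquad B(f):=\max_j\dim W_j.$$
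The *loss for $k$ directions* is
$$\rho(d,k):=\max\Big\{\frac{E^*(f)}{E(f)}:\ f\in C^2(\mathbb B),\ E(f)>0,\ B(f)\ge d-k\Big\}.$$

Thus $E(f)$ is the true optimum, and $E^*(f)$ is the best value the three steps can return. Note that $\rho(d,k)$ is nondecreasing in $k$.

**Proposition 2.2.** We have $B(f)-1\le E(f)\le E^*(f)\le\frac12B(f)E(f)$.

*Proof.* Take an optimal basis. A connected component with $\nu$ vertices has at least $\nu-1$ edges and spans an invariant subspace. Split this subspace into blocks of dimensions $d_j$. Then $\sum_j(d_j-1)\le\nu-1$, and so $\sum_j\binom{d_j}2\le\frac12B(f)(\nu-1)$. Summing over the components gives the first and last inequalities. The middle one is clear. ∎

In particular $\rho(d,k)\le d/2$. Our main result is the following.

**Theorem 2.3.**

i) As $d\to\infty$,
$$\rho(d,1)=\tfrac14\log^2d+O(\log d\,\log\log d).$$
The lower bound holds already for sums of bivariate functions.

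ii) There are absolute constants $c_1,c_2>0$ such that for $d\ge4$ and $1\le k\le d^{1/3}$,
$$c_1\Big(\frac{k\log d}{\log(k\log d)}\Big)^2\le\rho(d,k)\le c_2\,(k\log d)^2.$$

Taking $k=\lfloor d^{1/3}\rfloor$ gives functions for which $E^*(f)/E(f)$ is at least a constant times $d^{2/3}$. The proof occupies Sections 3 and 4.

### 2.2 Sums of ridge functions

All our examples come from one family. Let $d=n+k$, let $T\in\mathbb R^{n\times k}$, and let $\Gamma$ be a set of two-element subsets of $[n]$. For $x\in\mathbb R^n$ and $y\in\mathbb R^k$, put $z:=x+Ty$ and
$$f_{T,\Gamma}(x,y):=\sum_{i=1}^n\exp(z_i)+\sum_{\{i,j\}\in\Gamma,\ i<j}\exp(z_i-z_j).$$
The standard basis shows that
$$E(f_{T,\Gamma})\le|\Gamma|+nk+\tbinom k2.\tag{2}$$

Let $\alpha_1,\dots,\alpha_n$ be the rows of $A:=(\mathrm{Id}\ \ T)$, and let $W$ be their span. Exponentials of distinct linear forms are linearly independent. Therefore the gradients span $W$, and $V$ is spanned by the matrices $\alpha_i\alpha_i^{\mathrm T}$ and $(\alpha_i-\alpha_j)(\alpha_i-\alpha_j)^{\mathrm T}$, $\{i,j\}\in\Gamma$. An invariant subspace contains every $\alpha_i$ to which it is not orthogonal. So if $TT^{\mathrm T}$ has no zero entry, then $W$ is a block and
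$$B(f_{T,\Gamma})=d-k,\qquad E^*(f_{T,\Gamma})=E(W).$$

**Remark 2.4.** For these functions, Step 1 performs the whole reduction. Adding $\frac12(\|x\|^2+\|y\|^2)$ changes none of $E$, $E^*$ and $B$, but makes the gradients span $\mathbb R^d$. Then Step 1 does nothing, and the same loss is caused by Step 2 alone.

Now let $T$ be arbitrary. Let the columns of $U\in\mathbb R^{d\times n}$ be an orthonormal basis of $W$ whose graph has $N$ edges. The square matrix $P:=AU$ satisfies
$$PP^{\mathrm T}=\mathrm{Id}+TT^{\mathrm T},\qquad (PP^{\mathrm T})^{-1}=\mathrm{Id}-T(\mathrm{Id}+T^{\mathrm T}T)^{-1}T^{\mathrm T}.\tag{3}$$
Let $R_i$ be the support of its $i$-th row, and put $\omega:=\max_i|R_i|$. We call a column $p_a$ of $P$ *balanced* if $T^{\mathrm T}p_a=0$. This notation is kept throughout.

**Lemma 2.5.**

i) Distinct indices $a\in R_i$ and $b\in R_j$ are adjacent if $i=j$ or $\{i,j\}\in\Gamma$. There are no other edges.

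ii) We have $\omega\le\sqrt{2N}+1$ and $\|P\|_0\le2N+n$.

iii) The balanced columns are orthonormal, and at most $\sqrt{2kN}+k$ columns are not balanced.

*Proof.* i) By (1), $a$ and $b$ are adjacent if and only if one of the numbers $P_{ia}P_{ib}$ or $(P_{ia}-P_{ja})(P_{ib}-P_{jb})$, $\{i,j\}\in\Gamma$, is nonzero. This gives the case $i=j$ and the last claim. If $a\in R_i$, $b\in R_j$ and no row support contains both, the second number equals $-P_{ia}P_{jb}\ne0$.

ii) Each $R_i$ is a clique, so $\binom\omega2\le N$. Since $P$ is invertible, there is a permutation $\sigma$ with $\sigma(i)\in R_i$ for all $i$. The vertex $\sigma(i)$ has degree at least $|R_i|-1$. Now sum over $i$.

iii) Put $\zeta_a:=(\mathrm{Id}+T^{\mathrm T}T)^{-1/2}T^{\mathrm T}p_a\in\mathbb R^k$. From $P^{\mathrm T}(PP^{\mathrm T})^{-1}P=\mathrm{Id}$ and (3) we obtain
$$p_a^{\mathrm T}p_b=\delta_{ab}+\zeta_a^{\mathrm T}\zeta_b.$$
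This proves the first claim. Nonadjacent columns have disjoint supports, so their vectors $\zeta_a$ are orthogonal. Hence, among the $h$ unbalanced columns, at most $k$ are pairwise nonadjacent. Turán's theorem gives $N\ge h(h-k)/(2k)$, which implies the second claim. ∎

### 2.3 Small components

**Theorem 2.6.**

i) If $\mathcal G(f_U)$ has $m$ edges and all its components have at most five vertices, then $E^*(f)\le m$. In particular, $E^*(f)=E(f)$ if some optimal basis has this property.

ii) The function $f=\sum_{i=1}^5\exp(x_i+y)$ of six variables satisfies $E(f)\le5<E^*(f)$.

*Proof.* i) It suffices to treat one component, with $\nu\le5$ vertices and $m\ge\nu-1$ edges. We identify its basis vectors with $e_1,\dots,e_\nu$. If they span a block, there is nothing to prove. If their span splits into several blocks of dimensions $d_j\le3$, then $\sum_j\binom{d_j}2\le\nu-1$.

It remains to treat $\nu=5$ with blocks $v^\perp$ and $\mathbb Rv$. Since $E(v^\perp)\le6$, we may assume $m\in\{4,5\}$. Then some vertex $i$ has degree $\Delta\le m-3$. After subtracting multiples of the identity, $Hv=0$ for all Hessians $H$. Let $u$ be the projection of $e_i$ onto $v^\perp$. It is nonzero because $i$ has a neighbor.

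All vectors $Hu=He_i$ lie in the space $Y$ of vectors in $v^\perp$ that are supported on $i$ and its neighbors. Either $\dim Y=\Delta$, or $v$ vanishes on these $\Delta+1$ indices and $u=e_i\in Y$. In both cases $\dim(\mathbb Ru+Y)\le\Delta+1$. Extend $u/\|u\|$ to an orthonormal basis of $\mathbb Ru+Y$, and then to one of $v^\perp$. The first vector has at most $\Delta$ neighbors, so there are at most $\Delta+3\le m$ edges.

ii) Here $T=\mathbf 1$ and $\Gamma=\emptyset$, and (2) gives $E(f)\le5$. Suppose that a basis of $W$ has $N\le5$ edges. Distinct rows of $P$ have inner product 1, so the graph is the union of the pairwise intersecting cliques $R_i$. It is connected and has at most one cycle.

An edge that lies in no triangle is itself one of the $R_i$, and so it meets all of them. This leaves only a star, or a triangle with two further edges at one of its vertices. In both cases we may assume $R_1=\{a_1,b\}$ and $R_2=\{a_2,b\}$, where $a_1\ne a_2$ have degree one.

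A row support containing $a_1$ or $a_2$ lies in $\{a_1,a_2,b\}$. As $P$ is invertible, some row, say the third, contains neither. Then
$$P_{1b}P_{2b}=P_{1b}P_{3b}=P_{2b}P_{3b}=1,$$
so $P_{1b}=P_{2b}=\pm1$. Every other row vanishes at $a_1$ or at $a_2$, and therefore has the same entry in column $b$. Deleting the column $p_b=\pm\mathbf 1$ leaves a $5\times4$ matrix with orthonormal rows, which is impossible. ∎

## 3 Sparse bases of a block

In this section we rotate $f$ so that the standard basis is optimal, and we write $E=E(f)$. Two vectors can then be adjacent only if their supports intersect or are joined by an edge of $\mathcal G(f)$.

### 3.1 Splitting off several directions

Repeated halving of an index set with $\nu$ elements gives a binary tree of subsets, of depth $\lceil\log\nu\rceil$. The following construction is that of [1, 14].

**Lemma 3.1.** Let $K\subseteq\mathbb R^\nu$ have dimension at most $k$. Then $K^\perp$ has an orthonormal basis consisting of the vectors $e_i\in K^\perp$ and, for each inner node $I$ of the tree, at most $k$ vectors supported in $I$.

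*Proof.* Let $K_I$ be the coordinate projection of $K$ onto $\mathbb R^I$. If $I$ has children $I'$ and $I''$, then $K_I\subseteq K_{I'}\oplus K_{I''}$. The orthogonal complement $D_I$ of $K_I$ in this sum has dimension at most $k$, because $\dim K_I\ge\dim K_{I'}$. By induction, $\bigoplus_iK_{\{i\}}$ is the orthogonal sum of $K$ and all $D_I$. Its complement is spanned by the $e_i\in K^\perp$. ∎

*Proof of the upper bound in Theorem 2.3 ii).* Apply the lemma to the orthogonal complement $K$ of a largest block. Each index lies in the supports of at most $w:=k\lceil\log d\rceil$ basis vectors. The other blocks contribute at most $\binom k2$ edges. Since $E\ge d-k-1\ge d/4$, we get
$$E^*(f)\le(E+d)w^2+\tbinom k2\le6w^2E.\qquad∎$$

### 3.2 Splitting off one direction

For $k=1$, we gain a factor 4 by stopping the tree at half its height and finishing with a reflection.

*Proof of the upper bound in Theorem 2.3 i).* If $B(f)=d$, there is no loss. Otherwise the blocks are $v^\perp$ and $\mathbb Rv$ with $\|v\|=1$, and as before we may assume $Hv=0$ for all Hessians. Let $S$ be the support of $v$. If $|S|=1$, there is again no loss. Otherwise choose $i_0\in S$ of least degree $\Delta$, so that $\Delta|S|\le2E$.

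Divide $S\setminus\{i_0\}$ into $g\le\lceil\sqrt d\rceil$ nonempty groups with at most $\lceil\sqrt d\rceil$ elements each. On each group, take the normalized restriction of $v$, together with the basis of its orthogonal complement given by Lemma 3.1. Add the $e_i$ with $i\notin S$. This is an orthonormal basis of $e_{i_0}^\perp$ in which all but $g$ vectors are orthogonal to $v$.

The Householder reflection that exchanges $e_{i_0}$ and $v$ maps it to an orthonormal basis of $v^\perp$. For $u\perp e_{i_0}$, the image is $u+\gamma(u)(e_{i_0}-v)$, where $\gamma(u)$ is proportional to $v^{\mathrm T}u$. Since $Hv=0$, the new basis has the same graph as the family of vectors $u+\gamma(u)e_{i_0}$. In this family, $i_0$ lies in at most $g$ supports, and every other index lies in at most $w:=\lceil\frac12\log d\rceil+1$ supports.

We count the pairs of supports that can give an edge:

- At most $Ew^2$ are joined by an edge of $\mathcal G(f)$ that avoids $i_0$.
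- At most $\Delta gw\le2Ew$ are joined by an edge at $i_0$.
- At most $\binom g2\le d$ share the index $i_0$.
- At most $dw$ share another index, since the two vectors then belong to nested nodes of one tree.

As $E\ge d-2$, we obtain $E^*(f)/E\le w^2+O(w)$. ∎

## 4 Lower bounds for the number of edges

We return to $f_{T,\Gamma}$ and the notation of Section 2.2. We first show that well-distributed nonzero entries of $P$ force many edges, for a suitable $\Gamma$. Then we choose $T$ so that every basis with few edges has such entries.

### 4.1 From entries to edges

For $w\in\mathbb N$, $s\ge1$ and $0\le\tau\le1$, a *$(w,s,\tau)$-pattern* is a set of at least $\tau nw$ nonzero entries of $P$, with at most $w$ in each row and at most $s$ in each column.

**Lemma 4.1.** Let $n\ge3$, $0<\delta<1$, $s\ge1$ and $m\in\mathbb N$ satisfy
$$m\ge\delta^{-6}n\log n,\qquad ms^2\le\delta n^2.\tag{4}$$
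Then there is $\Gamma$ with $|\Gamma|\le m$ such that the following holds for all $T$, $w$, $\tau$ and all orthonormal bases of $W$. If $P$ contains a $(w,s,\tau)$-pattern, then
$$N\ge(\tau^2-5\delta)\,mw^2.$$

The proof is given in Appendix A.

### 4.2 One direction

Let $k=1$ and $T=\mathbf 1$. The summands of $f_{T,\Gamma}$ are then the bivariate functions $\exp(x_i+y)$ and $\exp(x_i-x_j)$. The next lemma adapts Hansel's argument [6].

**Lemma 4.2.** If $C$ is a set of $n-r$ balanced columns, then $\sum_{i=1}^n2^{-|R_i\cap C|}\le r$.

*Proof.* By Lemma 2.5 iii), $Q:=\mathrm{Id}-\sum_{a\in C}p_ap_a^{\mathrm T}$ is an orthogonal projection of rank $r$ with $Q\mathbf 1=\mathbf 1$. Choose independent uniform signs $\sigma_a$, and let $I$ be the set of rows with $\sigma_aP_{ia}\ge0$ for all $a\in C$. The expectation of $|I|$ is the sum in question. It therefore suffices to show that the vectors $Qe_i$, $i\in I$, are linearly independent.

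For distinct $i,j\in I$, their inner product is $Q_{ij}\le0$. Write a linear relation as
$$\xi:=\sum_{i\in I'}\lambda_iQe_i=\sum_{j\in I''}\lambda_jQe_j$$
with disjoint $I',I''\subseteq I$ and nonnegative coefficients. Taking the inner product of the two sums gives $\|\xi\|^2\le0$. On each side the coefficients add up to $\mathbf 1^{\mathrm T}\xi=0$, so they all vanish. ∎

*Proof of the lower bound in Theorem 2.3 i).* Let $n=d-1$ be large, put $L:=\log n$, and set
$$\delta:=1/L,\qquad m:=\lceil nL^7\rceil,\qquad s:=\sqrt n\,L^{-5},\qquad w:=\lfloor\tfrac12L-16\log L\rfloor.$$
Then (4) holds, and we take $\Gamma$ from Lemma 4.1. We claim that every orthonormal basis of $W$ has $N\ge(1-7\delta)mw^2$.

We may assume $N\le mw^2$, so that $2N\le nL^9$. By Lemma 2.5, at most $\sqrt n\,L^{9/2}+1$ columns are unbalanced, and at most $2\sqrt n\,L^{14}$ columns have more than $s$ nonzero entries. Let $C$ consist of all other columns, so that $r\le3\sqrt n\,L^{14}$. By Lemma 4.2, the number of rows with $|R_i\cap C|<w$ is at most
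$$2^wr\le3nL^{-2}\le\delta n.$$
Choosing $w$ entries with columns in $C$ from each remaining row gives a $(w,s,1-\delta)$-pattern. Lemma 4.1 now proves the claim.

By (2), $E(f_{T,\Gamma})\le m+n\le(1+\delta)m$. Hence
$$\rho(d,1)\ge(1-8\delta)w^2=\tfrac14L^2-O(L\log L).\qquad∎$$

### 4.3 Several directions

In this subsection, the entries of $T$ are algebraically independent over $\mathbb Q$. In particular, $TT^{\mathrm T}$ has no zero entry.

We use the following count twice. Suppose that the range of $T_I$ lies in a space of dimension at most $h$, and that this space is spanned by vectors with entries in a field generated over $\mathbb Q$ by $t$ numbers. Then
$$k|I|\le t+kh.\tag{5}$$
Indeed, choose a basis among the spanning vectors and adjoin the at most $kh$ coefficients of the columns of $T_I$. The resulting field contains all $k|I|$ entries of $T_I$, and we compare transcendence degrees.

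**Lemma 4.3.** If $\omega+k\le n$, then $P$ contains a $(k,k,\tau)$-pattern with $\tau=1-(\omega+k)/n$.

*Proof.* Let $I,C\subseteq[n]$ have complements $\bar I,\bar C$. Put $X:=P_{IC}$, $Y:=P_{I\bar C}$ and $Z:=P_{\bar IC}$. By (3),
$$\mathrm{Id}-XX^{\mathrm T}=YY^{\mathrm T}-T_IT_I^{\mathrm T},\qquad XZ^{\mathrm T}=T_IT_{\bar I}^{\mathrm T}-YP_{\bar I\bar C}^{\mathrm T}.$$
Let $\mathcal R:=\operatorname{ran}(\mathrm{Id}-XX^{\mathrm T})$ and $\mathcal H:=\operatorname{ran}Y+\operatorname{ran}T_I$. The first identity gives $\mathcal H=\mathcal R+\operatorname{ran}T_I$, so $\mathcal R$ has codimension at most $k$ in $\mathcal H$. The second gives $\operatorname{ran}(XZ^{\mathrm T})\subseteq\mathcal H$. We claim that
$$\mathcal H=\mathcal R+\operatorname{ran}(XZ^{\mathrm T}).\tag{6}$$

Let $\xi\in\mathbb R^I$ be orthogonal to the right-hand side, that is, $XX^{\mathrm T}\xi=\xi$ and $ZX^{\mathrm T}\xi=0$. Extend $\xi$ and $X^{\mathrm T}\xi$ by zeros to vectors $\tilde\xi,\eta\in\mathbb R^n$. Then $P\eta=\tilde\xi$, and therefore
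$$\tilde\xi^{\mathrm T}(PP^{\mathrm T})^{-1}\tilde\xi=\|\eta\|^2=\xi^{\mathrm T}XX^{\mathrm T}\xi=\|\tilde\xi\|^2.$$
By the second formula in (3), this forces $T_I^{\mathrm T}\xi=0$. Thus $\xi\perp\mathcal H$, which proves (6).

It follows that $\mathcal H$ is spanned by the columns of $\mathrm{Id}-XX^{\mathrm T}$ and at most $k$ columns of $XZ^{\mathrm T}$. These involve only the entries of $X$ and of $k$ rows of $Z$. Since $\dim\mathcal H\le|\bar C|+k$, the count (5) yields
$$k|I|\le\|X\|_0+k\omega+k(|\bar C|+k),$$
or equivalently
$$k|\bar I|+\|P_{IC}\|_0+k|\bar C|\ge k(n-\omega-k).\tag{7}$$

Consider the network with an arc of capacity $k$ from a source to each row, an arc of capacity 1 from row $i$ to each column in $R_i$, and an arc of capacity $k$ from each column to a sink. The capacities of its cuts are exactly the left-hand sides of (7). An integral maximum flow gives the pattern. ∎

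For small $k$, the same count can be applied at many scales.

**Lemma 4.4.** Let $k\ge2$, $\beta\ge\max\{k,5\}$ and $2N+n\le\beta n$. Suppose that
$$J:=\Big\lfloor\frac{\log n}{12\log\beta}\Big\rfloor\ge1.$$
Then $P$ contains a $(J\lfloor k/2\rfloor,\ n^{1/3},\ 1-5/\beta)$-pattern.

*Proof.* By Lemma 2.5, $\|P\|_0\le\beta n$, and at most $2\beta\sqrt n\le\beta n^{2/3}$ columns are unbalanced. For $0\le j\le J$, put $s_j:=\beta^{4j}\le n^{1/3}$, and let $C_j$ be the set of balanced columns with at most $s_j$ nonzero entries. The orthogonal projection $Q_j:=\mathrm{Id}-\sum_{a\in C_j}p_ap_a^{\mathrm T}$ satisfies
$$Q_jT=T,\qquad\operatorname{rank}Q_j=n-|C_j|\le2\beta n/s_j.$$

Fix $j\ge1$. Call row $i$ *poor* if $|R_i|\le\beta^2$ and $R_i$ has fewer than $\lfloor k/2\rfloor$ elements in $C_j\setminus C_{j-1}$. Choose greedily a set $I$ of poor rows, no two of which share a column of $C_{j-1}$. Each choice removes at most $\beta^2s_{j-1}$ candidates, so there are at most $\beta^2s_{j-1}|I|$ poor rows.

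Let $M:=(Q_j)_{II}$. Its off-diagonal entries are integer polynomials in the entries of $P$ with rows in $I$ and columns in $C_j\setminus C_{j-1}$. Adjoining the diagonal entries, we see that $M$ has entries in a field with at most $k|I|/2$ generators. Moreover, $T_I=(Q_j)_IT$ and $M=(Q_j)_I(Q_j)_I^{\mathrm T}$, so $\operatorname{ran}T_I\subseteq\operatorname{ran}M$. By (5),
$$|I|\le2\operatorname{rank}Q_j\le4\beta n/s_j.$$
Hence at most $4n/\beta$ rows are poor.

At most $n/\beta$ rows have $|R_i|>\beta^2$. So in at least $(1-5/\beta)n$ rows we can select $\lfloor k/2\rfloor$ nonzero entries with columns in $C_j\setminus C_{j-1}$. These selections are disjoint for $j=1,\dots,J$, and their union is the pattern. ∎

*Proof of the lower bound in Theorem 2.3 ii).* Since $\rho\ge1$, we may assume that $d$ is large. Put
$$n:=d-k,\qquad L:=\log n,\qquad\delta:=1/100,\qquad m:=\lceil\delta^{-6}n(k+L)\rceil.$$
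If $|\Gamma|\le m$, then $E(f_{T,\Gamma})\le2m$ by (2).

First take $s=w=k$. Condition (4) holds if $k\le c_0d^{1/3}$ for a small absolute constant $c_0$. Choose $\Gamma$ by Lemma 4.1. If a basis has $N\le mk^2$, then $N\le\delta n^2$, and Lemma 2.5 ii) gives $\omega+k\le n/5$. Lemmas 4.3 and 4.1 then give $N\ge mk^2/2$. Thus $\rho(d,k)\ge k^2/4$ in this range. By monotonicity in $k$, there is $c>0$ with
$$\rho(d,k)\ge ck^2\qquad\text{for all }k\le d^{1/3}.$$
This proves the assertion when $kL>n^{1/48}$, because then $L/\log(kL)<48$. The case $k=1$ follows from part i).

Now let $k\ge2$ and $kL\le n^{1/48}$. Put $\beta:=(kL)^4$, so that $J\ge1$ in Lemma 4.4. Take $s=n^{1/3}$ and $w=J\lfloor k/2\rfloor\le kL$. Again (4) holds, and we choose $\Gamma$ accordingly. If a basis has $N\le mw^2$, then $2N+n=O(n(kL)^3)$, which is at most $\beta n$ for large $n$. Lemmas 4.4 and 4.1 give $N\ge mw^2/2$. Hence $\rho(d,k)\ge w^2/4$, and $w$ is at least a constant times $kL/\log(kL)$. ∎

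**Remark 4.5.** Without a restriction on $k$, our bounds place the worst loss between a constant times $d^{2/3}$ and $d/2$. We do not know the correct exponent. All our bounds concern exactly vanishing derivatives, and we make no claim about graphs obtained by thresholding.

## 5 Order of the ANOVA decomposition

Vertex minimization can also turn summands in a bounded number of variables into summands in very many. The exponent below is $1/5$ for $q=4$ and tends to $1/3$ as $q$ grows.

**Theorem 5.1.** Let $q\ge4$ and $\gamma:=(q-3)/(3q-7)$. There is $c_q>0$ such that, for all large $d$, some analytic function $f$ on $\mathbb R^d$ has the following properties.

i) It is a sum of at most $d$ functions of $q$ variables each, and $\mathcal G(f)$ has at most $(d+1)^q$ cliques.

ii) For every vertex-minimizing $U\in O(d)$, every additive decomposition of $f_U$ on a cube has a summand in at least $c_qd^\gamma$ variables. Moreover, $\mathcal G(f_U)$ has at least $2^{c_qd^\gamma}$ cliques.

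*Proof.* Put $D:=q-1$, $\kappa:=\lceil d^{1-2\gamma}\rceil$, $k:=D\kappa$ and $n:=d-k$. Divide the columns of $T$ into $D$ classes of size $\kappa$. In each row, choose one position in each class, uniformly and independently.

Let $t:=cd^\gamma$ with $c>0$ small in terms of $q$. For $l\le t$, the probability that some $l$ rows have all their positions within some $l$ columns is at most
$$\binom nl\binom kl\Big(\frac l\kappa\Big)^{Dl}\le\big(9Dn\,l^{D-2}\kappa^{1-D}\big)^l\le\big(9Dc^{D-2}\big)^l\le3^{-l}.$$
Here we used $1+\gamma(D-2)=(1-2\gamma)(D-1)$. These probabilities add up to less than 1, so we can fix positions for which none of the events occurs. Fill them with algebraically independent numbers, and put zeros elsewhere. By Hall's theorem, any set of at most $t$ rows of $T$ can be matched to distinct columns, and so it is linearly independent.

Let $f:=f_{T,\emptyset}$. Its summands have $q$ variables and its graph is $q$-partite, which gives i).

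A vertex-minimizing $U$ consists of orthonormal bases of $W$ and $W^\perp$. Consider the corresponding matrix $P$. A balanced column is a nontrivial linear relation among the rows of $T$, so it has more than $t$ nonzero entries. Hence at most $n\omega/t$ columns are balanced. By Lemma 2.5 i), $2N\le n\omega^2$. Lemma 2.5 iii) now gives
$$n\le n\omega/t+\omega\sqrt{kn}+k.$$
Both $t$ and $\sqrt{n/k}$ are of order $d^\gamma$, so $\omega\ge c_qd^\gamma$.

Let $\mathbf u$ be a row support of size $\omega$. All its subsets are cliques. Further,
$$\partial_{\mathbf u}f_U=\sum_{i=1}^n\Big(\prod_{a\in\mathbf u}P_{ia}\Big)\exp(z_i)\ne0$$
by the linear independence of the exponentials. If every summand of a decomposition missed a variable of $\mathbf u$, then all mixed differences of $f_U$ in the variables $\mathbf u$ would vanish, and so would $\partial_{\mathbf u}f_U$. ∎

**Remark 5.2.** The loss in Step 1 is due to orthogonality alone. Let $K$ be the orthogonal complement of the span of the gradients. From any orthonormal basis, select vectors that form a basis of a complement of $K$, and append a basis of $K$. In this oblique basis the number of vertices is minimal, and the graph is a subgraph of the original one. So redundant variables can be removed at no cost after edge minimization, if invertible transforms are allowed at that stage.

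## Appendix A. Proof of Lemma 4.1

Consider families of sets $F_1,\dots,F_n\subseteq[n]$ in which each element belongs to at most $s$ sets. We say that $(i,j)$ *covers* a pair $\{a,b\}$, $a\ne b$, if one of $a,b$ lies in $F_i$ and the other in $F_j$. If the $F_i$ are the row supports of a pattern, then by Lemma 2.5 i) every pair covered by a member of $\Gamma$ is an edge. There are too many families for a direct union bound, so we first treat $w=1$ and then pass to general $w$ by sampling.

*Families with $|F_i|\le1$.* Fix such a family, with $\theta n$ nonempty sets. Draw $m$ independent uniform pairs $(i,j)\in[n]^2$, and let $M$ be the number of pairs they cover. The probability $\pi_{ab}$ that one draw covers $\{a,b\}$ satisfies
$$\pi_{ab}\le\frac{2s^2}{n^2}\le\frac{2\delta}m,\qquad\sum_{\{a,b\}}\pi_{ab}\ge\theta^2-\frac sn\ge\theta^2-\delta^3.$$
The last step uses $s\le s^2\le\delta^7n$, which follows from (4). Therefore
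$$\mathbb EM=\sum_{\{a,b\}}\big(1-(1-\pi_{ab})^m\big)\ge\sum_{\{a,b\}}m\pi_{ab}\Big(1-\frac{m\pi_{ab}}2\Big)\ge m\big((1-\delta)\theta^2-\delta^3\big).$$

Changing one draw changes $M$ by at most 1. By the bounded differences inequality [10],
$$\mathbb P(M\le\mathbb EM-\delta^3m)\le\exp(-2\delta^6m)<(n+1)^{-n}.$$
There are at most $(n+1)^n$ such families. Hence we can fix the draws so that all of them satisfy
$$M\ge m\big((1-\delta)\theta^2-2\delta^3\big).\tag{8}$$
Let $\Gamma$ consist of the drawn pairs with $i\ne j$. Draws with $i=j$ cover nothing in these families, so discarding them does not affect (8).

*General families.* Let $F_i$ be the row supports of a $(w,s,\tau)$-pattern. Keep each element of $[n]$ independently with probability $\delta/w$. Put $F_i':=\{a\}$ if $a$ is the only kept element of $F_i$, and $F_i':=\emptyset$ otherwise. The fraction $\theta$ of nonempty sets $F'_i$ satisfies
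$$\mathbb E\theta\ge\frac1n\sum_i|F_i|\,\frac\delta w\Big(1-\frac\delta w\Big)^{w}\ge\tau\delta(1-\delta).$$

Every pair covered by $\Gamma$ for the family $(F_i')$ is an edge with both endpoints kept. Taking expectations in (8) and using Jensen's inequality, we obtain
$$\frac{\delta^2}{w^2}\,N\ge m\big((1-\delta)^3\tau^2\delta^2-2\delta^3\big)\ge m\delta^2(\tau^2-5\delta).$$
This proves the lemma. ∎
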